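\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Lie}{\mathrm{Lie}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title{Entropy vectors of powers of finite $p$-groups: a criterion for Abelian representability up to class $3p-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paajanen proved that entropy vectors coming from finite $p$-groups of class at most $p-1$ are Abelian group characterizable. We treat finite $p$-groups $G$ whose three-generator subgroups have class at most $3(p-1)$. All entropy vectors of all direct powers of such a group are Abelian group characterizable if and only if $G$ satisfies a law whose leading term is one explicit commutator word of weight $p$. The law is necessary in every class, even for the vectors to lie in the closed cone of Abelian entropy vectors. In particular, for every prime $p$ some group of class $p$ has an entropy vector outside this cone. For all sufficiently large $p$, two-generator groups satisfying the law exist in every class up to $3p-3$, and the criterion fails in class $3p-2$.
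\end{abstract}

\section{Introduction}

The rates achievable in a communication network are governed by the joint entropies of the messages on its edges, and finite groups supply a rich family of such entropies. Let $G_1,\dots,G_n$ be subgroups of a finite group $G$, and put $G_{\mathcal S}=\bigcap_{i\in\mathcal S}G_i$. The cosets of the $G_i$ containing a uniformly random element of $G$ are random variables with entropy vector
\[
\mathfrak g=\bigl(\log|G:G_{\mathcal S}|\bigr)_{\varnothing\ne\mathcal S\subseteq\{1,\dots,n\}}.
\]
We call this an entropy vector of $G$. Chan and Yeung \cite{CY} showed that these vectors generate the same closed convex cone as all entropy vectors do. The entropy vectors of Abelian groups are called \textbf{Abelian group characterizable}, and the closed convex cone which they generate is the \textbf{Abelian cone}. It is strictly smaller for $n\ge4$, because Abelian groups satisfy the Ingleton inequality and some other groups do not \cite{MTH,Craven}.

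One would like to know which groups give nothing beyond Abelian groups. A code may use many symbols from its alphabet at once, so we ask this question for all the direct powers $G^k$ together.

\begin{Def}
A finite group $G$ is \textbf{stably Abelian representable} if, for all $k$ and $n$, every entropy vector given by $n$ subgroups of $G^k$ is Abelian group characterizable. It satisfies the \textbf{cone condition} if all these vectors lie in the Abelian cone.
\end{Def}

Thomas, Markin and Oggier \cite{TMO} studied Abelian representability of a single group. They proved that it forces nilpotency, and that it holds for dihedral, quasi-dihedral and dicyclic $2$-groups. The main theorem of Paajanen \cite{Paajanen} gives it for all $p$-groups of class less than $p$. That hypothesis passes to direct powers, so her theorem says that these groups are stably Abelian representable. In the other direction, Khazaei \cite{Khazaei} used a lattice identity of P\'alfy and Szab\'o to find an entropy vector of a $2$-group outside the Abelian cone.

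Paajanen's proof uses the addition of the Lazard correspondence \cite{Lazard}. This addition is given by a group word, and it is known to be available as soon as all three-generator subgroups have class less than $p$. Words which define new group operations were studied by Cooper \cite{Cooper} and Groves \cite{Groves}. Groves showed that if a word defines an Abelian group on a finite $p$-group, then all direct powers of that group are regular, and Khukhro \cite{Kh79} disproved the converse. Glauberman \cite{Glauberman} partially extended the correspondence to products of normal subgroups of class less than $p$. Recently d'Elb\'ee \cite{dElbee} obtained exceptional Lazard correspondences for $3$-Engel groups of exponent $5$ and $4$-Engel groups of exponent $7$.

Our criterion uses the following word of weight $p$. Here $[x,y]=x^{-1}y^{-1}xy$, commutators are left-normed, and $[y,{}_ix]=[y,x,\dots,x]$ with $i$ entries $x$:
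\[
\Omega_p(x,y,z)=\prod_{k=1}^{p-1}\bigl[[y,{}_{k-1}x],[z,{}_{p-1-k}x]\bigr]^{\binom pk/p}.
\]

\begin{Def}
A $p$-group \textbf{satisfies an $\Omega_p$-law} if it satisfies a law $\Omega_p(x,y,z)=u(x,y,z)$, where $u$ is a possibly empty product of commutators of weight greater than $p$.
\end{Def}

A group of class less than $p$ satisfies $\Omega_p=1$, so the first result below contains Paajanen's theorem. We prove the following.
\begin{enumerate}
\item A finite $p$-group whose three-generator subgroups have class at most $3p-3$ is stably Abelian representable if and only if it satisfies an $\Omega_p$-law.
\item For finite $p$-groups of any class, the cone condition implies an $\Omega_p$-law, and stable Abelian representability is equivalent to the existence of a word defining an Abelian group operation.
\item If $p\le3$, or if the $p$-group is metabelian, the cone condition holds exactly when the class is less than $p$. For each $p\ge5$ there are stably Abelian representable two-generator groups of class $p$.
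\item For all sufficiently large $p$ there are such two-generator groups of every class up to $3p-3$, and the bound $3p-3$ in the first result cannot be raised.
\end{enumerate}
Section 3 extends the criterion to groups of arbitrary order.

\section{$p$-groups}

For a finite group $G$, let $F_k$ be the free group of rank $k$ modulo the laws of $G$. It is a finite subdirect product of $k$-generator subgroups of $G$. The class $\mathcal V(G)$ of finite groups satisfying the laws of $G$ consists of the sections of finite direct powers of $G$; see \cite{Neumann}. We write $\gamma_d$ for the terms of the lower central series.

\begin{Def}
An \textbf{Abelian word} for $G$ is a word $w(x,y)$, with exponent sum $1$ in each variable, such that the operation $g+h=w(g,h)$ on $G$ is commutative and associative.
\end{Def}

Since $w(g^i,g^j)=g^{i+j}$, such a word makes $G$ an Abelian group, and every subgroup of $G$ is an additive subgroup. For example, $xy[y,x]^{1/2}$ is an Abelian word for groups of class two and odd order.

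\begin{theo}[Main Theorem]\label{main}
Let $G$ be a finite $p$-group whose three-generator subgroups have class at most $3p-3$. The following are equivalent.
\begin{enumerate}[\rm(1)]
\item $G$ is stably Abelian representable.
\item $G$ satisfies the cone condition.
\item $G$ satisfies an $\Omega_p$-law.
\item $G$ has an Abelian word.
\end{enumerate}
The implications $(4)\Leftrightarrow(1)\Rightarrow(2)\Rightarrow(3)$ hold for every finite $p$-group.
\end{theo}

The implication $(4)\Rightarrow(1)$ is Paajanen's argument: an Abelian word for $G$ is also one for $G^k$, and the same subsets give the same entropy vector in $(G^k,+)$. The implication $(1)\Rightarrow(2)$ is trivial. We prove $(3)\Rightarrow(4)$ in Proposition \ref{suff}, and the other implications in Propositions \ref{word} and \ref{nec}.

\subsection{The associator of Lazard's word}

Let $M$ be a functor from finitely generated free Abelian groups to finite Abelian $p$-groups, not assumed additive. We write elements of $M_k=M(\Z^k)$ as $f(x_1,\dots,x_k)$, so that functoriality is substitution of integer linear forms for the variables. Put
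\begin{align*}
\delta\sigma(x,y,z)&=\sigma(y,z)-\sigma(x+y,z)+\sigma(x,y+z)-\sigma(x,y),\\
\delta\alpha(x,y,z,v)&=\alpha(y,z,v)-\alpha(x+y,z,v)+\alpha(x,y+z,v)\\
&\qquad-\alpha(x,y,z+v)+\alpha(x,y,z).
\end{align*}
An element $\alpha\in M_3$ is a \textbf{cocycle} if $\delta\alpha=0$ and a \textbf{coboundary} if $\alpha\in\delta M_2$. It is \textbf{normalized} if it vanishes whenever one variable is set to zero.

We say that $f$ has multidegree $(a_1,\dots,a_k)$ if $f(t_1x_1,\dots,t_kx_k)=t_1^{a_1}\cdots t_k^{a_k}f$ for all integers $t_i$. We call $M$ \textbf{$p$-graded} if every element is a sum of components whose multidegrees satisfy $\sum a_i=p$ and $0\le a_i\le p-1$. These components are unique, since the Vandermonde matrix of $0,\dots,p-1$ is invertible modulo $p$. For such $M$ and odd $p$, define a homomorphism $D:M_3\to M_3$ by
\[
D\alpha=\alpha_{(p-2,1,1)}(x,y,z)-\alpha_{(p-2,1,1)}(x,z,y).
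\]
We use $\delta$ and $D$ in free Lie algebras as well.

For a finite $p$-group $G$, the groups $\gamma_d(F_k)/\gamma_{d+1}(F_k)$ form a functor $\gr_d$, which is a quotient of the degree $d$ part $\Lie_d$ of the free Lie ring. The functor $\gr_p$ is $p$-graded. Write $Y^iZ^j$ for the Lie element $[[y,{}_ix],[z,{}_jx]]$. The leading term of $\Omega_p$ is then
\begin{equation}\label{omega}
\omega(x,y,z)=\frac{(Y+Z)^p-Y^p-Z^p}{p\,YZ},
\end{equation}
and $G$ satisfies an $\Omega_p$-law exactly when $\omega=0$ in $\gr_p$.

\begin{lem}\label{Ddelta}
Let $p$ be odd, and let $\tau(x,y)$ be a Lie element of degree $p$ whose component of multidegree $(p-1,1)$ is $\kappa[y,{}_{p-1}x]$. Then $D\delta\tau=p\kappa\,\omega$.
\end{lem}

\begin{proof}
The terms $\tau(y,z)$ and $\tau(x,y)$ each omit a variable, and $\tau(x,y+z)$ is symmetric in $y,z$. So only $-\tau(x+y,z)$ contributes. Bracketing on the right with $x$ is multiplication by $Y+Z$, so the relevant component is
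\[
-\kappa\sum_{i+j=p-2}[z,{}_ix,y,{}_jx]=\kappa\sum_{i+j=p-2}Z^i(Y+Z)^j=\kappa\,\frac{(Y+Z)^{p-1}-Z^{p-1}}{Y}.
\]
Call this $P(Y,Z)$. Interchanging $y$ and $z$ turns it into $-P(Z,Y)$, and $P(Y,Z)+P(Z,Y)=p\kappa\,\omega$.
\end{proof}

We recall the facts we need from \cite{Lazard}; see also \cite[Chapters 9 and 10]{Khukhro}. The free nilpotent Lie algebra of class $p$ and rank $k$ over $\Q_p$ is a group under the Hausdorff formula. Its free generators topologically generate the free pro-$p$ group $\Phi_k$ of class $p$. The elements of $\Phi_k$ which are homogeneous of degree $p$ form $\gamma_p(\Phi_k)=\Lie_p(\Z^k)\otimes\Z_p$. The inverse Hausdorff formula expresses $x+y$ as $xy$ times a product of rational powers of group commutators, in order of weight, and the exponents in weights less than $p$ are $p$-integral.

Keeping only the factors of weight less than $p$ gives \textbf{Lazard's word} $w_0$, which makes sense in every finite $p$-group. By construction
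\[
w_0(x,y)=x+y+\tau(x,y)
\]
in the Lie algebra, with $\tau$ homogeneous of degree $p$. Hence, on $p$-groups of class less than $p$, it is an Abelian word and satisfies $w_0(x^t,y^t)=w_0(x,y)^t$ for all integers $t$.

The \textbf{associator} $\alpha$ of a word $w$ is defined by
\[
w(x,w(y,z))=w(w(x,y),z)\,\alpha(x,y,z).
\]

\begin{lem}\label{assoc}
Let $p$ be odd. The image $\alpha$ in $\gr_p$ of the associator of $w_0$ satisfies $D\alpha=\varepsilon\omega$, where $\varepsilon$ is a $p$-adic unit.
\end{lem}

\begin{proof}
In $\Phi_3$ the associator is $\delta\tau$. By Lemma \ref{Ddelta} it suffices to show that $p\kappa$ is a unit.

Evaluate $w_0$ in the Lie algebra $\Q_px\oplus U$, where $U=\Q_p[T]/(T^p)$ is an Abelian ideal, $[v,x]=Tv$ for $v\in U$, and $y=1\in U$. Put $S=e^T-1$. In the corresponding group $x^{-1}vx=(1+S)v$ and $x^{-1}\cdot(x+v)=(S/T)v$, where $S/T$ is read as a power series. Thus
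\[
f:=x^{-1}\cdot w_0(x,y)=(S/T)(1+\kappa T^{p-1}).
\]
The element $y$ and all group commutators in $x,y$ lie in $\Z_p[S]$, and so $f\in\Z_p[S]$. As $f$ has constant term $1$, its inverse in the ring $U$, namely
\[
\frac{\log(1+S)}{S}-\kappa S^{p-1},
\]
lies in $\Z_p[S]$ too. The coefficient of $S^{p-1}$ gives $1/p-\kappa\in\Z_p$.
\end{proof}

\subsection{Constructing an Abelian word}

We shall correct $w_0$ one central layer at a time. The interpretation of associators as cocycles goes back to Eilenberg and Mac Lane \cite{EM}, and the construction of group laws by successive corrections to Lazard \cite{Lazard55}. Our task is to show that the obstructions vanish. Only the weights $p$ and $2p-1$ will be difficult.

\begin{lem}\label{degp}
Let $p$ be odd and let $M$ be $p$-graded. Every normalized cocycle $\alpha\in M_3$ with $D\alpha=0$ is a coboundary.
\end{lem}

\begin{proof}
Suppose $\alpha\ne0$. Let $a$ be the largest degree in $x$ which occurs in $\alpha$, and let $\alpha_a$ be the part of that degree. Normalization gives $1\le a\le p-2$. Write $f(y,z)=\alpha_a(x,y,z)$, regarding $x$ as a parameter. The part of $\delta\alpha=0$ of degree $a$ in $x$ reads
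\[
f(z,v)-f(y+z,v)+f(y,z+v)-f(y,z)=0.
\]
So $f$ is the factor set of a central extension of $\Z y\oplus\Z z$ by $M_3$. The commutator map $f(y,z)-f(z,y)$ of this extension is biadditive, and therefore has multidegree $(a,1,1)$. It vanishes if $a<p-2$, because $M$ is $p$-graded, and if $a=p-2$, because $D\alpha=0$. Hence the extension is Abelian.

Let $t>0$ be a primitive root modulo $p$, and put $\beta(x,y)=\sum_{i=1}^{t-1}f(iy,y)$. Multiplication by $t$ in the extension sends $(y,0)$ to $(ty,\beta(x,y))$. It is a homomorphism, so
\[
\beta(x,y+z)-\beta(x,y)-\beta(x,z)=f(ty,tz)-tf(y,z)=(t^{p-a}-t)f(y,z).
\]
Since $2\le p-a\le p-1$, the last coefficient is prime to $p$. The element $\sigma=\beta/(t^{p-a}-t)$ has multidegree $(a,p-a)$. Its coboundary is normalized, has degree at most $a$ in $x$, and has degree $a$ part $\alpha_a$. Thus $\alpha-\delta\sigma$ is a normalized cocycle with smaller degree in $x$, and in particular $D$ kills it. Induction on $a$ completes the proof.
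\end{proof}

For weight $2p-1$ we use homogeneous strict polynomial functors over $\F_p$, in the sense of \cite{FS}. Each has an underlying ordinary functor, with $M_k=M(\F_p^k)$. We need three standard facts.
\begin{enumerate}[(S1)]
\item In degree $d$ the divided power functor $B_k:V\mapsto\Gamma^d(V^k)$ is projective, and $\Hom(B_k,M)=M_k$ naturally \cite[Section 2]{FS}.
\item For $r\ge d$, evaluation at $\F_p^r$ is an equivalence with the polynomial representations of $\mathrm{GL}_r$ of degree $d$ \cite[Section 3]{FS}. So the simple objects $L(\lambda)$ are indexed by their highest weights, the partitions $\lambda$ of $d$. The entries of any weight of $L(\lambda)$ are at most $\lambda_1$.
\item Call $\lambda$ restricted if $\lambda_i-\lambda_{i+1}<p$ for all $i\geq1$. If $\mu$ is restricted, then $L(\mu+p\nu)\cong L(\mu)\otimes L(\nu)^{(1)}$, and $L(\mu)(\F_p^r)$ is irreducible for the finite group $\mathrm{GL}_r(\F_p)$ for all large $r$. These are Steinberg's tensor product and restriction theorems \cite{Steinberg}.
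\end{enumerate}
Every vector space is a retract of all larger ones, so for restricted $\mu$ the ordinary functor underlying $L(\mu)$ is simple. Over $\F_p$ the Frobenius twist ${}^{(1)}$ does not change the underlying functor.

\begin{lem}\label{strict}
Let $p\ge5$ and let $M$ be a strict polynomial functor of degree $2p-1$. Every cocycle in $M_3$ is a coboundary.
\end{lem}

\begin{proof}
The functors $B_k$ form the degree $2p-1$ part of the bar complex of the divided power algebra $\Gamma(V)$. By (S1), applying $\Hom(-,M)$ gives the groups $M_k$ with the differential $\delta$.

The homology of the bar complex is $\mathrm{Tor}^{\Gamma(V)}_*(\F_p,\F_p)$. Now $\Gamma(V)$ is a tensor product of algebras $\F_p[v]/(v^p)$, with $v$ of degree $p^i$ for some $i\ge0$. For such a factor, $\mathrm{Tor}_{2j}$ lies in degree $jp^{i+1}$ and $\mathrm{Tor}_{2j+1}$ in degree $jp^{i+1}+p^i$. By the K\"unneth formula, every degree occurring in $\mathrm{Tor}_k^{\Gamma(V)}$ is a sum of at most $k$ powers of $p$. At least $p$ powers are needed to write $2p-1$. Hence the complex $B_*$ of projectives is exact at $B_0,\dots,B_3$, and so has a contracting homotopy in that range. Applying $\Hom(-,M)$ proves the lemma.
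\end{proof}

The functor $\gr_{2p-1}$ need not be strict, because a group law cannot distinguish $t$ from $t^p$ modulo $p$. The next lemma uses the $\Omega_p$-law a second time to deal with this.

\begin{lem}\label{factors}
Let $p\ge5$ and let the finite $p$-group $G$ satisfy an $\Omega_p$-law. Then $\gr_{2p-1}$ has a finite series of subfunctors in which every factor either underlies a strict polynomial functor of degree $2p-1$, or is $p$-graded with $D=0$.
\end{lem}

\begin{proof}
We have $\omega(x,y,x)=[y,{}_{p-1}x]$, so this element and its full linearization vanish in $\gr_p$. Let $E(V)$ be the cokernel of the map $V^{\otimes(2p-1)}\to\Lie_{2p-1}(V)$ given by
\[
v_0\otimes\dots\otimes v_{2p-2}\longmapsto\sum_{\pi\in S_{p-1}}[v_0,v_{\pi(1)},\dots,v_{\pi(p-1)},v_p,\dots,v_{2p-2}].
\]
Then $E$ is a strict polynomial functor over $\F_p$. Each of the finitely many nonzero functors $p^i\gr_{2p-1}/p^{i+1}\gr_{2p-1}$ is a quotient of its underlying functor. By the Jordan--H\"older theorem, it suffices to find a finite composition series of this underlying functor with factors of the two stated kinds.

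A Lie monomial of degree $2p-1$ which has degree at least $2p-3$ in a basis vector $x$ is a combination of elements $[y,{}_{2p-2}x]$ and $[[y,{}_ix],[z,{}_jx]]$ with $i+j=2p-3$. In the second case $i$ or $j$ is at least $p-1$. Since $(p-1)!$ is invertible, all these elements vanish in $E$. So every strict composition factor $L(\lambda)$ of $E$ has $\lambda_1\le2p-4$.

If $\lambda$ is restricted, then $L(\lambda)$ stays simple and is of the first kind. Otherwise $\lambda=\mu+(p)$, where $\mu$ is a partition of $p-1$ with $\mu_1\le p-4$. By (S3), $L(\lambda)$ then has the same underlying functor as $L(\mu)\otimes V$. The latter is strict of degree $p$, and all entries of its weights are at most $p-3$. Its strict composition factors are therefore restricted, and stay simple. They are $p$-graded and have no component of multidegree $(p-2,1,1)$, so they are of the second kind.
\end{proof}

\begin{prop}\label{suff}
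Let $G$ be a finite $p$-group satisfying an $\Omega_p$-law, whose three-generator subgroups have class at most $3p-3$. Then $G$ has an Abelian word.
\end{prop}

\begin{proof}
By \eqref{omega}, $\omega=[y,z]$ for $p=2$ and $\omega=[y,z,x]$ for $p=3$. In these cases the law gives $\gamma_p(G)=\gamma_{p+1}(G)$, so the class is less than $p$ and $w_0$ will do. Assume $p\ge5$ and $G\neq1$.

We have $\gamma_{3p-2}(F_k)=1$ for $k\le3$. Refine the series $\gamma_p\ge\gamma_{p+1}\ge\dots\ge\gamma_{3p-2}$ by inserting the series of Lemma \ref{factors} in weight $2p-1$. This gives normal subgroups $\gamma_p=N^0\ge\dots\ge N^s=\gamma_{3p-2}$ of each $F_k$, which are respected by all homomorphisms $F_k\to F_l$.

Let $q$ be the exponent of $G$, and let $t\in(\Z/q\Z)^\times$ have order $p-1$. The two commuting operations
\[
w(x,y)\mapsto w(y,x),\qquad w(x,y)\mapsto w(x^t,y^t)^{1/t}
\]
define an action on $xy\,\gamma_2(F_2)$ of a group $\Delta$ of order $2(p-1)$. Both preserve associativity modulo any $N^i$: the first takes the opposite operation, and the second transports the operation along a bijection. We prove by induction on $i$ that some $w\in xy\,\gamma_2(F_2)$ is associative and $\Delta$-fixed modulo $N^i$. For $i=0$ we take $w_0$, and the case $i=s$ is the proposition.

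Given $w$ for $i$, work modulo $N^{i+1}$. The subgroups $M_k=N^i/N^{i+1}$ are central and form a subquotient $M$ of some $\gr_d$. The associator $\alpha$ of $w$ is a normalized element of $M_3$. A central factor can be pulled out of either argument of $w$, since the exponent sums are $1$. Comparing the two ways of rebracketing a product of four variables therefore gives $\delta\alpha=0$. For the same reason, the associator of $w\sigma$ is $\alpha+\delta\sigma$ for $\sigma\in M_2$. The group $\Delta$ acts affinely on the coset $wM_2$, and we can average over it because $p\nmid|\Delta|$.

Suppose first that $d\ne p,2p-1$. Since $p<d<3p-2$, we have $d\not\equiv1\pmod{p-1}$. By averaging, choose $w$ in its coset to be $\Delta$-fixed. Then
\[
t^d\alpha=\alpha(tx,ty,tz)=t\alpha,
\]
and so $\alpha=0$.

In the other two cases $\alpha$ is a coboundary. For $d=p$ we have $w=w_0$, so $D\alpha=\varepsilon\omega=0$ by Lemma \ref{assoc}, and Lemma \ref{degp} applies. For $d=2p-1$ we apply Lemma \ref{strict} or Lemma \ref{degp}, according to the kind of factor. Thus the associative members of $wM_2$ form a nonempty coset of $\ker\delta$. This coset is $\Delta$-stable, and averaging gives a fixed point in it.
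\end{proof}

\subsection{Necessity}

To prove the converse implications we turn representations of entropy vectors into a functor. Homomorphisms are recovered from their graphs, as in von Neumann's coordinatization of lattices \cite{vN}. A \textbf{length} on an Abelian category will mean a nonnegative real function $\ell$ on objects which is additive on short exact sequences and vanishes only on zero objects.

\begin{lem}\label{functor}
Let the finite group $G$ satisfy the cone condition, and let $r\ge1$. There is a functor $A$, from the groups of order at most $r$ in $\mathcal V(G)$ to an Abelian category with a length $\ell$, with the following properties.
\begin{enumerate}[\rm(a)]
\item $\ell(A(H))=\log|H|$.
\item $A$ takes subgroups to subobjects and preserves intersections. If $H$, $K$ and $HK$ are subgroups of one of the groups, then $A(HK)=A(H)+A(K)$.
\item For $\phi,\psi:H\to K$, the kernel of $A(\phi)-A(\psi)$ is $A(\{h:\phi(h)=\psi(h)\})$. In particular $A$ preserves kernels.
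\item If $\phi,\psi:H\to K$ have commuting images and $|H|^2\le r$, then $A$ takes their pointwise product to $A(\phi)+A(\psi)$.
\end{enumerate}
If $G$ is stably Abelian representable, the target can be taken to be the category of finite Abelian groups, with $\ell(B)=\log|B|$.
\end{lem}

\begin{proof}
Choose $X\in\mathcal V(G)$ containing a copy of each group in question, and put $P=X^3$. Realize $P$ as a section of some $G^k$, and consider the entropy vector given by the preimages of all subgroups $H\le P$. Abelian entropy vectors are closed under addition. So this vector is a limit of vectors $s_j\mathfrak a_j$, where $s_j>0$ and $\mathfrak a_j$ comes from subgroups $B_{j,H}$ of a finite Abelian group. Put
\[
\Lambda_j(H)=\Bigl(\bigcap_{K\ge H}B_{j,K}\Bigr)\Big/\Bigl(\bigcap_{K\le P}B_{j,K}\Bigr).
\]
Then $\Lambda_j$ preserves inclusions, and for all $H,K\le P$,
\[
s_j\log|\Lambda_j(H)\cap\Lambda_j(K)|\longrightarrow\log|H\cap K|.
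\]

The sequences $(B_j)$ of finite Abelian groups with $s_j\log|B_j|$ bounded form an Abelian category, with termwise morphisms. Let $\ell$ be the limit of $s_j\log|B_j|$ along a fixed nonprincipal ultrafilter. The objects with $\ell=0$ form a Serre subcategory, and $\ell$ is a length on the quotient category. There the sequences $\Lambda(H)=(\Lambda_j(H))$ are subobjects of $\Lambda(P)$ with
\[
\ell(\Lambda(H))=\log|H|,\qquad\Lambda(H\cap K)=\Lambda(H)\cap\Lambda(K).
\]
In the stably representable case a single exact representation gives these equalities in finite Abelian groups. In both cases, comparing lengths shows that $\Lambda(HK)=\Lambda(H)+\Lambda(K)$ whenever $HK$ is a subgroup.

For $H\le X$ let $H_i$ be its copy in the $i$th factor of $P$. Given $H,K\le X$, a homomorphism $\phi:H\to K$ and $i\ne j$, consider the graph $Q=\{h_i\,\phi(h)_j:h\in H\}$. The subobject $\Lambda(Q)$ of $\Lambda(H_i)\oplus\Lambda(K_j)$ meets the second summand trivially and has the length of the first. It is therefore the graph of a morphism $\phi_{ij}:\Lambda(H_i)\to\Lambda(K_j)$.

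Let also $\psi:K\to L$, let $i,j,k$ be distinct, and put $Q'=\{h_i\,\phi(h)_j\,\psi\phi(h)_k:h\in H\}$. As before, $\Lambda(Q')$ projects isomorphically onto $\Lambda(H_i)$. Since $Q'\le QL_k$, its projection to the coordinates $i,j$ lies in the graph of $\phi_{ij}$. The same argument for the other two pairs of coordinates gives
\begin{equation}\label{comp}
\psi_{jk}\,\phi_{ij}=(\psi\phi)_{ik}.
\end{equation}
The morphisms $\mathrm{id}_{ij}$ and $\mathrm{id}_{ji}$ come from the same subgroup and are mutually inverse. By \eqref{comp} they identify the three objects $\Lambda(H_i)$ consistently, and we call the result $A(H)$. Taking $\phi$ or $\psi$ to be the identity in \eqref{comp} shows that $A(\phi)=\phi_{ij}$ is independent of $i,j$. Now \eqref{comp} says that $A$ is a functor.

The graph of an inclusion $H\le K$ lies in the graph of $\mathrm{id}_K$, so $A$ takes it to the inclusion $\Lambda(H_1)\subseteq\Lambda(K_1)$. This gives (a) and (b). Intersecting the graphs of $\phi$ and $\psi$ gives (c). For (d), the two projections of $H\times H$ induce morphisms whose kernels meet trivially. Hence the diagonal $H\to H\times H$ induces the sum of the morphisms induced by the two coordinate inclusions. Compose with $(h,h')\mapsto\phi(h)\psi(h')$.
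\end{proof}

Each application involves only finitely many groups, and we take $r$ larger than the squares of their orders. Let $C=F_1$, a cyclic group whose order $q$ is the exponent of $G$, and put
\[
\widetilde H=\Hom(A(C),A(H)).
\]
The functor $H\mapsto\widetilde H$ preserves injections and kernels, is additive on Abelian groups, and has values killed by $q$. An element $g\in H$ determines a homomorphism $C\to H$, and hence an element $\theta(g)\in\widetilde H$. The map $\theta$ is natural in $H$, and by (d)
\begin{equation}\label{theta}
\theta(gh)=\theta(g)+\theta(h)\quad\text{if }gh=hg.
\end{equation}
By (a) and (c) the image of $\theta(g)$ is $A(\langle g\rangle)$. In particular $\theta(g)=0$ only if $g=1$.

\begin{prop}\label{word}
Every stably Abelian representable finite $p$-group has an Abelian word.
\end{prop}

\begin{proof}
We may assume $G\ne1$. Take $A$ with values in finite Abelian groups, and choose $c\in A(C)\setminus A(C_0)$, where $C_0$ is the maximal subgroup of $C$. Two distinct homomorphisms $C\to H$ agree only on a subgroup of $C_0$. By (c), the natural map $H\to A(H)$, $g\mapsto\theta(g)c$, is injective, and by (a) it is bijective. Let $w\in F_2$ correspond to $\theta(x)c+\theta(y)c$. By naturality, $w$ defines on $G$ the addition of $A(G)$, and $w(x,1)=x$ and $w(1,y)=y$. So $w$ is represented by an Abelian word.
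\end{proof}

\begin{prop}\label{nec}
Every finite $p$-group satisfying the cone condition satisfies an $\Omega_p$-law.
\end{prop}

\begin{proof}
We work in the groups $F_k/\gamma_{p+1}$ and put $M=\gr_p$. Let
\[
\sigma=\theta(w_0(x,y))-\theta(x)-\theta(y).
\]
We claim that $\sigma\in\widetilde{M_2}$. By \eqref{theta} it vanishes on passing to $F_2/\gamma_2$. Suppose that it vanishes on passing to $F_2/\gamma_d$, where $2\le d<p$. Its image $\bar\sigma$ for $F_2/\gamma_{d+1}$ then lies in $\widetilde{\gamma_d/\gamma_{d+1}}$. By additivity, the endomorphism $x\mapsto x^t$, $y\mapsto y^t$ multiplies $\bar\sigma$ by $t^d$. It also multiplies $\bar\sigma$ by $t$, because $w_0(x^t,y^t)=w_0(x,y)^t$ modulo $\gamma_p$. Taking a primitive root $t$ gives $\bar\sigma=0$, and the claim follows by induction.

If $p=2$, then $w_0=xy$, and interchanging $x$ and $y$ acts as $-1$ on $M_2=\langle[x,y]\rangle$. Hence $2\sigma=\theta(xy)-\theta(yx)=\theta([x,y])$. So $\theta$ kills the image of $[x,y]$ in $M_2/2M_2$. Therefore $M_2=2M_2$, so $M_2=0$ and $\omega=0$.

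Let $p$ be odd, and let $\alpha\in M_3$ be the associator of $w_0$. Expand $\theta$ of the two bracketings of $x,y,z$, using naturality and \eqref{theta}. This gives $\theta(\alpha)=\widetilde\delta(\sigma)$, where $\widetilde\delta$ is induced by $\delta:M_2\to M_3$. Applying the map induced by $D$, and using Lemma \ref{assoc}, we get
\[
\theta(\varepsilon\omega)=\widetilde{D\delta}(\sigma).
\]
By Lemma \ref{Ddelta}, $D\delta$ maps $M_2$ into $\langle p\omega\rangle$. So $\theta$ kills the image of $\varepsilon\omega$ in $M_3/\langle p\omega\rangle$. Thus $\omega\in\langle p\omega\rangle$, which forces $\omega=0$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\begin{remark}
Direct powers are essential for the converse implications. The dihedral group of order $8$ is Abelian representable \cite{TMO}, but it satisfies no $\Omega_2$-law.
\end{remark}

\subsection{Examples and sharpness}

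\begin{cor}
Let $p\ge5$. A finite $p$-group, of any class, in which every element lies in a normal subgroup of class at most $p-3$ is stably Abelian representable.
\end{cor}

\begin{proof}
If $x$ lies in such a normal subgroup $N$, each factor of $\Omega_p(x,y,z)$ lies in $\gamma_{p-2}(N)=1$. By Fitting's theorem, three-generator subgroups have class at most $3(p-3)$.
\end{proof}

\begin{cor}\label{metab}
Let $G$ be a finite $p$-group, and suppose that $p\le3$ or that $G$ is metabelian. Then $G$ satisfies the cone condition if and only if its class is less than $p$. In particular, for every prime $p$ some direct power of $C_p\wr C_p$, a group of class $p$, has an entropy vector outside the Abelian cone.
\end{cor}

\begin{proof}
We must show that an $\Omega_p$-law forces class less than $p$. For $p\le3$ this was seen in the proof of Proposition \ref{suff}. Let $p\geq5$. In a metabelian Lie ring all multiples of $YZ$ vanish, so \eqref{omega} becomes
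\begin{equation}\label{met}
\omega=(Y+Z)^{p-2}=[y,z,{}_{p-2}x].
\end{equation}
The entries after the first two may be permuted, so linearization gives $(p-2)!\,[y,z,x_1,\dots,x_{p-2}]=0$ in $\gr_p$. Hence $\gamma_p(G)=\gamma_{p+1}(G)=1$.
\end{proof}

The following groups have two generators and class at least $p$, so they are outside even the three-generator form of Lazard's theorem. Let $R_c$ be the free associative $\F_p$-algebra without identity on $a,b$, truncated above degree $c$, and let $V=\F_pa+\F_pb$. In the $p$-group $1+R_c$, a commutator of weight $c$ equals $1$ plus the corresponding Lie bracket of the linear parts of its entries.

\begin{ex}
Let $p\ge5$. The element $\omega(x,y,z)$ is alternating bilinear in $y,z$ and has degree $p-2$ in $x$. Its values on $V$ therefore span an ideal of $R_p$ of dimension at most $p-1$, whereas $\dim\Lie_p(V)=(2^p-2)/p>p-1$. Modulo this ideal, $1+a$ and $1+b$ generate a group of class exactly $p$ with the law $\Omega_p=1$. It is stably Abelian representable.
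\end{ex}

\begin{lem}\label{exponent}
Suppose that a finite group $G$ satisfies the cone condition and is a product $HK$ of two subgroups of exponent $p$. Then $G$ has exponent $p$.
\end{lem}

\begin{proof}
Apply Lemma \ref{functor}(b) along a composition series. It shows that $A(H)$ is a sum of objects $A(\langle h\rangle)$, and each of these is killed by $p$, by (d). The same holds for $K$, so $p$ kills $A(G)=A(H)+A(K)$. Hence $\theta(g^p)=p\,\theta(g)=0$ for all $g\in G$.
\end{proof}

\begin{theo}\label{sharp}
For every sufficiently large prime $p$ the following hold.
\begin{enumerate}[\rm(a)]
\item For each $d$ with $1\le d\le3p-3$ there is a stably Abelian representable two-generator group of exponent $p$ and class exactly $d$.
\item There is a finite $p$-group of class $3p-2$ which satisfies an $\Omega_p$-law and fails the cone condition.
\end{enumerate}
\end{theo}

\begin{proof}
Put $c=3p-2$. We impose laws on $1+R_c$ by Golod's method of generic elements \cite{Golod}. For $i=1,2,3$ let $r_i=\sum_m\xi_{i,m}m$, where $m$ runs over the monomials of $R_c$ and the $\xi_{i,m}$ are commuting indeterminates. Let $J$ be the ideal of $R_c$ generated by the coefficients of the monomials in the $\xi_{i,m}$ in
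\[
r_1^p\qquad\text{and}\qquad\Omega_p(1+r_1,1+r_2,1+r_3)-1.
\]
These coefficients are homogeneous in $a$ and in $b$. The group $1+R_c/J$ has exponent $p$ and satisfies $\Omega_p=1$.

We bound the dimension of the degree $c$ part $J_c$. Both expressions are combinations of products of at least $p$ of the $r_i$. So a generator of degree $e$ belongs to a monomial $\prod\xi_{i,m}$ with $\sum(|m|-1)\le e-p$. There are at most $(c+1)^6$ choices for its factors with $|m|=1$. The remaining factors, counted by $\sum(|m|-1)$, have generating function bounded coefficientwise by $\prod_{k\ge1}(1-t^k)^{-3\cdot2^{k+1}}$. This product is independent of $p$ and converges at $t=1/2.1$. Hence there are $O(p^6\,2.1^{e-p})$ generators of degree $e$. Each contributes at most $(c+1)2^{c-e}$ to $\dim J_c$, and so
\begin{equation}\label{count}
\dim J_c=O(p^8\,4.41^p).
\end{equation}

Put $c_1(y,z)=[y,z]$ and $c_3(y,z)=[[y,z,y],[y,z,z]]$. In the free associative algebra, ordered lexicographically with $b>a$, the elements $a$, $c_1(a,b)$, $c_3(a,b)$ have leading monomials $a$, $ba$, $bbabaa$. None is a prefix of another, so the three elements freely generate an associative subalgebra, and hence a Lie subalgebra.

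Let $m=\lfloor p/10\rfloor$, and consider Lie monomials of multidegree $(p-2,\,p-3m,\,m)$ in these three elements. They have bidegree $(2p-2,p)$ in $a,b$, and so total degree $c$. The three entries of the multidegree have greatest common divisor $1$. By Witt's formula, these monomials span a space of dimension
\[
\frac{(2p-3-2m)!}{(p-2)!\,(p-3m)!\,m!}=\Bigl(\frac{1.8^{1.8}}{0.7^{0.7}\,0.1^{0.1}}\Bigr)^{p+o(p)}.
\]
The base exceeds $4.6$. By \eqref{count}, for large $p$ one such monomial $u_0$ lies outside $J$.

Factor out of $R_c/J$ all components of degree $c$ other than that of bidegree $(2p-2,p)$. Let $K$ be the group generated by $1+a$ and $1+b$ in the quotient. It has exponent $p$ and satisfies $\Omega_p=1$.

Let $u(x,y,z)$ be the group commutator of weight $c$ obtained from $u_0$ by substituting $x$, $c_1(y,z)$, $c_3(y,z)$ for its three letters. Write $\bar g\in V$ for the linear part of $g\in K$. Let $\chi$ be the $a$-coordinate on $V$, and normalize $\det(a,b)=1$. For $v,v'\in V$ and $i=1,3$ we have $c_i(v,v')=\det(v,v')^ic_i(a,b)$. Since $\det(v,v')^p=\det(v,v')$, it follows that in $K$
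\[
u(x,y,z)=\zeta^{\,\eta},\qquad\text{where }\zeta=1+u_0\text{ and }\eta=\chi(\bar x)^{p-2}\det(\bar y,\bar z).
\]
Here $\zeta\in K$ is central of order $p$. So $K$ has class exactly $c$, and Theorem \ref{main} applied to $K/\gamma_{d+1}(K)$ proves (a).

For (b), let $B=C_p\wr C_p$, with top generator $s$ and base generator $s'$. Map $B$ onto $V$ by $s\mapsto a$, $s'\mapsto b$. The element $\zeta'=[s,s',{}_{p-2}s]$ generates $\gamma_p(B)$, which is central of order $p$. By \eqref{met}, in $B$ we have $\Omega_p(x,y,z)=\zeta'^{\,\eta}$ with the same expression $\eta$. Also $u=1$ in $B$. Put
\[
Q=\{(g,h)\in K\times B:\bar g=\bar h\},\qquad G=Q/\langle(\zeta,\zeta'^{-1})\rangle.
\]
On $Q$ the words $u$ and $\Omega_p$ take the values $(\zeta^\eta,1)$ and $(1,\zeta'^{\,\eta})$. So $G$ has class $3p-2$ and satisfies the $\Omega_p$-law $\Omega_p=u$.

The pairs $(g,h)$ with $h$ in the base group form a subgroup of $Q$ of index $p$ and exponent $p$. The element $(1+a,s)$ lies outside it and has order $p$. Thus $G$ is a product of two subgroups of exponent $p$. However, the $p$th power of $((1+a)(1+b),ss')$ is $(1,(ss')^p)$, which is nontrivial in $G$. By Lemma \ref{exponent}, $G$ fails the cone condition.
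\end{proof}

\section{General nilpotent groups}

For exact representability of a single group, the reduction to Sylow subgroups is due to Thomas, Markin and Oggier \cite{TMO}. It holds for the cone condition too.

\begin{prop}\label{sylow}
A finite group satisfies the cone condition if and only if it is nilpotent and its Sylow subgroups satisfy the cone condition. The same is true for stable Abelian representability.
\end{prop}

\begin{proof}
Let $G$ satisfy the cone condition, take $A$ from Lemma \ref{functor}, and let $P,P'$ be Sylow $p$-subgroups. As in the proof of Lemma \ref{exponent}, a power of $p$ kills $A(P)+A(P')$. Choose a Sylow subgroup $P_l$ for each other prime $l$ dividing $|G|$. A power of $l$ kills $A(P_l)$, so the sum of $A(P)+A(P')$ and the objects $A(P_l)$ is direct. Hence
\[
\ell\bigl(A(P)+A(P')\bigr)\le\log|G|-\sum_l\log|P_l|=\log|P|.
\]
This forces $A(P)=A(P')=A(P\cap P')$, and so $P=P'$. Thus $G$ is nilpotent.

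In a nilpotent group the Sylow subgroups are quotients, and so inherit either property. Conversely, every subgroup of $G^k$ is the direct product of its Sylow subgroups. Each entropy vector of $G^k$ is therefore a sum of entropy vectors of powers of the Sylow subgroups of $G$.
\end{proof}

\begin{cor}
Let $G$ be a finite group such that, for each prime $p$, the three-generator $p$-subgroups of $G$ have class at most $3p-3$. Then $G$ is stably Abelian representable if and only if it is nilpotent and each Sylow $p$-subgroup satisfies an $\Omega_p$-law. In that case all direct powers of $G$ satisfy the Ingleton inequality. Otherwise some direct power of $G$ violates a linear inequality which is valid for all Abelian groups.
\end{cor}

\begin{proof}
Combine Proposition \ref{sylow} with Theorem \ref{main}. For the last statement, separate a vector outside the Abelian cone from that cone by a hyperplane.
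\end{proof}

\section{Conclusion}

Up to class $3p-3$, one commutator word decides whether the powers of a $p$-group give entropy vectors which Abelian groups do not. If the law holds, the vectors are reproduced exactly by an Abelian group on the same set. If it fails, some of them cannot even be approximated after scaling.

Three questions remain. Theorem \ref{sharp} shows that $3p-3$ is the exact limit of the criterion only for large primes, and we have not determined the limit for the smaller primes $p\ge5$. Above that class, stable Abelian representability is still equivalent to the existence of an Abelian word, but we do not know whether it follows from the cone condition. Finally, our vectors outside the Abelian cone use many subgroups, and it would be useful to know the least number needed in class $p$.

\end{document}
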